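# A Resolution Gap for Unordered Matrix Encodings of the Connection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order connection method can be encoded as a SAT problem over a bounded supply of clause copies, in the hope that clause learning will outperform backtracking. We classify the cost of refuting this encoding, provided that copies are not ordered by their substitutions and clauses are not split. For every satisfiable clause set, the encodings with $n$ copies per clause either have tree-like resolution refutations of polynomial size, or require size $2^{n^\varepsilon}$ in general resolution. Here $\varepsilon>0$ depends only on the width of the input clauses. The second case holds exactly when a certain kind of infinite matrix exists. For every theorem of bounded clause width, iterative deepening on matrix size requires refutations of stretched-exponential size in the multiplicity of a smallest proof. Our argument also extends Riis's complexity gap from tree-like to general resolution, without relativisation, for clause sets over constants and unary symbols.

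## 1 Introduction

A SAT solver can serve a first-order prover in two ways. It can be given ground instances and asked to refute them, or it can be given a description of all proofs of bounded size and asked to find one. Eisenhofer, Rawson and Kovács [10,11] take the second route for Bibel's connection method [4]. Their solver selects copies of input clauses and connects their literals until it has a spanning matrix. They prefer matrices to tableaux because a fixed supply of copies should let the solver reuse what it learns.

In such a prover every solver call but the last is a failure: the supply grows only after the solver has shown that no proof fits into it. The known analysis places each call in $\Sigma_2^P$ [10]. This says nothing about any particular input, or about the benefit of learning.

*We ask on which inputs learning can make failure cheap.* Backtracking produces tree-like resolution refutations, while learning produces general ones. We show that, for a fixed satisfiable input, the encodings have polynomial general refutations only if they have polynomial tree-like ones. Otherwise they need size $2^{n^\varepsilon}$, where $n$ is the number of copies per clause (Section 4). On theorems there is no easy case. If a smallest proof uses $m$ copies of some clause, and $m$ is large relative to the clause width, then deepening on matrix size requires a refutation of size $2^{(m-1)^\varepsilon}$.

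Existing gap theorems do not give this. Riis's theorem [20] concerns tree-like resolution, and its criterion fails for general resolution [23]. Dantchev and Riis [8] recover it for principles relativised to an arbitrary subset of the domain, but the matrix encoding only selects initial segments of the copies. We prove a lower bound that needs no relativisation (Section 3). It uses instead the fact that a connection is an *equation* between parts of two copies. It also yields a gap for SAT-based finite model finding over unary symbols (Section 5).

The lower bounds hold for all decision, restart and learning heuristics, and allow arbitrary theory lemmas over the encoding's variables. They cover the ordering of selectors, subsumption within the matrix, and instance symmetry from [10]. They do not cover its clause splitting or its ordering of substitutions. We give a separate worst-case bound for the latter, and show that exposing an order to the solver can remove the hardness of an input (Section 6).

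## 2 Preliminaries

The input $N$ is a set of at most $s$ nonempty first-order clauses with at most $w$ literals each. Some are *start* clauses, and the others are jointly satisfiable. Equality is axiomatised, except in Section 5.

### 2.1 Satisfiability Solving and Resolution

The *size* of a resolution refutation is its number of clauses. We allow weakening. Replacing variables by truth values or by other variables does not increase size. A decision tree that finds a falsified initial clause under every assignment gives a tree-like refutation that is no larger.

Suppose a clause-learning solver receives constraints lazily and introduces no variables of its own. A failed run then yields a resolution refutation of those constraints, of size polynomial in the running time [2,22]. Size lower bounds are therefore time lower bounds for such solvers.

### 2.2 Matrices, Autarkies, and Pseudo-Proofs

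A *matrix* $M$ is a possibly infinite set of copies of input clauses, in which each literal occurrence carries a *value*. Only equality of values matters. We write $M_C$ for the copies of $C$. Two literals in different copies are *connected* if they have the same value and opposite signs. A substitution *realises* a finite matrix if it makes two atoms equal exactly when their values are equal.

Fix a class of realisable finite matrices, called *legal*, that is closed under isomorphism and under removal of copies. It may exclude duplicates, tautologies, or copies contained in other copies, for instance. An infinite matrix is legal if its finite parts are.

A *partial path* $U$ chooses at most one literal from each copy, and *meets* the copies from which it chooses. A *path* meets all copies, and is *open* if it contains no connected pair. A finite matrix without open paths is *spanning*. We assume that an unsatisfiable input has a legal spanning matrix.

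A nonempty partial path $U$ is an *autarky* if no literal of $U$ is connected to another literal of $U$, or to a literal in a copy that $U$ does not meet (compare [16]). A partial path is *almost uniform* if, for each input clause, it makes the same choice in all but finitely many copies. Choosing no literal counts as a choice.

**Definition 1 (Pseudo-Proof).** A *pseudo-proof* is a legal matrix that contains a copy of a start clause and has no almost uniform autarky.

**Lemma 1 (Finite Pseudo-Proofs).** *Every minimal legal spanning matrix is a pseudo-proof. Every finite pseudo-proof is spanning.*

*Proof.* A legal spanning matrix contains a start clause, since the other clauses are satisfiable. Suppose a minimal one has an autarky $U$. The copies not met by $U$ form a proper subset, so they have an open path. Together with $U$ this is an open path through the whole matrix, a contradiction. Conversely, an open path through a nonempty finite matrix is an almost uniform autarky. ∎

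*Example 1.* Let legality exclude only duplicates, and consider
$$G:=\neg P(a,a)\qquad C:=P(z,x)\vee\neg P(z,f(x))\qquad F:=P(b,y)$$
with start clause $G$. The set $\{G,C\}$ has no pseudo-proof, because choosing the negative literal everywhere is an autarky.

The satisfiable set $\{G,C,F\}$ does have one. Take $G$ and the instances $C(a,f^i(a))$ for $i\ge0$. Add $C(b,t_i)$ and $F(t_i)$ for $i\in\mathbb Z$, where formally $t_{i+1}=f(t_i)$. An autarky contains no literal $\neg P(b,\cdot)$, because of $F$. It contains no literal $P(a,\cdot)$, because that choice propagates down the chain to $G$. If it contains $\neg P(a,\cdot)$ or $P(b,\cdot)$, the choice propagates to infinitely many copies of $C$ in one chain and is forbidden throughout the other. So no autarky is almost uniform.

### 2.3 The Matrix Encoding

A *multiplicity* $\mu$ provides *slots* $C^1,\dots,C^{\mu(C)}$ for each input clause $C$. Slot $i$ has a selector $S_i$. For literals $L,K$ in different slots that some substitution can connect, the variable $\langle L\sim K\rangle$ says that both slots are selected and that $L$ and $K$ are connected. The encoding $\mathcal E(\mu)$ contains
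$$\bigvee_{C\text{ start}}S_{C^1},\tag{1}$$
$$\neg S_{C^{k+1}}\vee S_{C^k},\tag{2}$$
and, for every nonempty partial path $U$ through the slots,
$$\bigvee_{i\text{ met by }U}\neg S_i\ \vee\ \bigvee_{L,K}\langle L\sim K\rangle .\tag{3}$$
In (3), $L$ ranges over $U$, and $K$ over $U$ and the literals of slots not met by $U$. Finally, $\mathcal E(\mu)$ contains all *theory lemmas*. These are the SAT clauses that hold whenever the selected slots form a legal matrix and the variables have their intended meaning.

Instances of (3) with $|U|=1$ say that the matrix is fully connected. The others include the open-path constraints of [10], and unification conflicts are theory lemmas. Thus $\mathcal E(\mu)$ contains the constraints of the core-guided encoding $\mathcal E_U$ of [10]. The size-bounded encoding $\mathcal E_M$ of [10] has $d$ slots per clause and requires exactly $d$ true selectors. Its open-path constraints meet $d$ slots and omit connections to the rest.

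In [10], selectors are conjoined to connection variables explicitly. This makes no difference to our lower bounds, which begin by fixing all selectors. By Lemma 1, $\mathcal E(\mu)$ is unsatisfiable whenever $N$ is satisfiable.

## 3 Bounding Resolution over Slots

### 3.1 Slot Systems

A *slot system* with parameters $r,s,n$ has between one and $s$ *sorts*. Each sort has between $n$ and $2n$ slots, and a set of at least as many *elements*, possibly infinite. An element is an $r$-tuple of values. At most $2rsn$ values are designated as *constants*.

A *placement* writes an element of the right sort into every slot, using no element twice. The unused elements are *absent*. A *port* is a pair $(i,a)$ of a slot and a coordinate, so a placement gives every port a value. The SAT variables are the equations between two ports of different slots, and between a port and a constant.

**Definition 2 (Repairable Clause).** A SAT clause $A$ is *repairable* if the slots can be coloured with at most $r$ colours so that the following holds. Take any placement that falsifies $A$. Colour its absent elements in any way such that, in each sort, all but finitely many have the same colour. Then there are one or two absent elements, and a slot $i$, such that $A$ becomes true whenever these elements are written over distinct slots, other than $i$, of their own sort and colour.

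A clause that holds under all placements is trivially repairable.

We show that repairable clauses have no short refutation. We walk from the empty clause to an initial clause, keeping a falsifying placement in which every absent element could still be written into many slots. The difficulty is that about $n$ literals can ban one value from almost all slots, and infinitely many elements may need that value. We must reserve slots for them in time, and reclaim those slots later. Reserving slots also exposes further values to bans.

**Parameters.** Fix $r$ and $s$, and let $n$ be large. Hidden constants depend only on $r$ and $s$. For $0\le\ell\le2r$ put
$$q=\lfloor n^{20^{-2r}}\rfloor,\qquad q_\ell=q^{20^\ell},\qquad u=q_{2r},\qquad p_\ell=u/q_\ell,\qquad \Delta_\ell=u/q_\ell^4 .$$
Then $u\le n\le2u$ and $p_{2r}=1$. For $\ell<2r$, the number $p_\ell$ is divisible by $q$, and
$$(q_\ell^5+1)\,p_{\ell+1}\le\Delta_\ell,\qquad q_{2r-1}^3\le\Delta_\ell,\qquad q\Delta_\ell+\sqrt q\,u/q_\ell^3=o(p_\ell/q).\tag{4}$$
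Until Theorem 1, suppose that $\Pi$ is a refutation of size at most $2^{q^{1/3}}$ whose initial clauses are repairable. Fix a slot colouring for each initial clause.

### 3.2 Thinning the Refutation

Let $\rho$ be a partial placement. A clause *survives* if some placement extending $\rho$ falsifies it. A positive literal is *live* if some placement extending $\rho$ makes it true.

**Lemma 2 (Thinning).** *There is a partial placement $\rho$ that fills at most $n/2$ slots of each sort, and a set of "varying" coordinates for each sort, with the following properties.*

1. *The elements of a sort that $\rho$ does not use agree on every non-varying coordinate.*
2. *In each surviving clause of $\Pi$, at most $\sqrt q$ slots have a varying port that occurs in a negative literal. We call these slots frozen.*
3. *Each surviving clause of $\Pi$ has at most $\sqrt q\,n$ live positive literals.*

*Proof.* Let $t=\lfloor n/(8r+4)\rfloor$, and treat each sort as follows. For each coordinate $a$ in turn, pick disjoint pairs of previously unpicked elements that differ at $a$, until there are $t$ such *$a$-pairs* or no more exist. Call $a$ varying if there are $t$. Otherwise all unpicked elements agree at $a$.

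Divide the slots evenly into $t$ groups, so that each group has at least $8r+4$ and at most $O(1)$ slots. Distribute the pairs so that each group gets at most one $a$-pair for each $a$. Add unpicked elements until each group has $2r+1$ elements. Write these into the group by a uniformly random injection, independently for different groups. This fills at most $n/4$ slots per sort and ensures property 1.

Consider a clause with more than $\sqrt q$ frozen slots. In each frozen slot, mark one varying port that occurs in a negative literal. View the negative literals as edges of a graph on ports and constants. A falsifying placement gives all vertices of a component the same value. In a component with several marked ports, pair them off, omitting at most one. In a component with one marked port, pair it with a neighbour. This gives at least $\sqrt q/3$ disjoint pairs. Each consists of a marked port $(i,a)$ and either a constant or a port of another slot $j$. As a group has $O(1)$ ports, we can keep $\Omega(\sqrt q)$ pairs, no two of which touch the same group.

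Each kept pair receives different values with probability $\Omega(1)$. Indeed, slot $j$, if there is one, can receive an element outside the $a$-pair of $i$'s group. Slot $i$ can then receive a member of that $a$-pair which differs from the other side. These events are independent for different kept pairs, so the clause survives with probability $e^{-\Omega(\sqrt q)}$. By the union bound, some outcome has property 2.

Now call a clause *fat* if it survives and violates property 3. There are $O(n^2)$ variables, so some live literal occurs in an $\Omega(\sqrt q/n)$ fraction of the fat clauses. Make it true by filling at most two more slots. Extending $\rho$ creates no fat clauses and preserves properties 1 and 2. After at most $\lfloor n/8\rfloor$ such steps, the number of fat clauses is at most $|\Pi|e^{-\Omega(\sqrt q)}<1$. ∎

From now on, all placements extend $\rho$. The slots that $\rho$ leaves empty are *free*. For an initial clause and a sort, choose a most frequent colour among the free slots and call it the *main colour*.

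**Lemma 3 (Blocks).** *The free slots of each sort can be divided into blocks of $q$ slots, with fewer than $q$ left over, so that:*

1. *for each initial clause, every block contains a slot of the main colour;*
2. *for each surviving clause, at most $q^2$ blocks contain both slots of one of its live positive literals.*

*Proof.* Divide the slots uniformly at random. A given block misses a given main colour with probability at most $e^{-q/r}$. If property 2 fails for a clause, it has $k=q^2$ live positive literals on disjoint pairs of slots, each pair lying inside a block. This has probability at most
$$\binom{\lfloor\sqrt q\,n\rfloor}{k}\Big(\frac{4q}{n}\Big)^k\le\Big(\frac{4e}{\sqrt q}\Big)^k .$$
Since $n=q^{O(1)}$, a union bound over blocks and clauses finishes the proof. ∎

Let a placement $\pi$ falsify a clause $A$ of $\Pi$. The *degree* of a slot is the number of live positive literals of $A$ that mention it. The *weight* $\mathrm{wt}(v)$ of a value is the number of live positive literals of $A$ with a side of value $v$ under $\pi$. Degrees and weights each sum to at most $4\sqrt q\,u$.

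A *feature* is a pair $(a,v)$ of a coordinate and a value. Its weight is $\mathrm{wt}(v)$. Within a sort, we identify an element with the set of its $r$ features. A free slot *accepts* an absent element of its sort if the slot is not frozen and writing the element there leaves $A$ false.

**Lemma 4 (Overwriting).** *Let $e$ be absent and $\tau\subseteq e$. Among the free slots of $e$'s sort whose contents include $\tau$, all but at most*
$$\sqrt q+\sum_{b\in e\setminus\tau}\mathrm{wt}(b)$$
*accept $e$. Writing $e$ into slot $j$ raises only the weights of values of $e$, each by at most the degree of $j$.*

*Proof.* Let $j$ be such a slot, not frozen. By Lemma 2, writing $e$ there changes no port of a negative literal. Positive literals that are not live stay false. Suppose a live one becomes true. One of its sides is a port $(j,a)$ whose value changes to some $v$, so $(a,v)\in e\setminus\tau$. Its other side already had value $v$. The literal is therefore counted in $\mathrm{wt}(v)$, and together with $v$ it determines $j$. The last claim holds because only literals mentioning $j$ are affected. ∎

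### 3.3 Reserving Slots

A *type* consists of a sort, a *core* $\tau$, and a *kind*. The core is a set of features with distinct coordinates. The kind is *fine* or *coarse*, and is always fine if $|\tau|=r$. We omit the sort from the notation. The *level* of a type is $2|\tau|$ if it is fine and $2|\tau|+1$ if it is coarse. For types of the same sort, write $\theta\le\theta'$ if the core of $\theta$ is contained in that of $\theta'$ and its level is no greater.

Given a placement, a *pool* of a type of level $\ell$ is a set of exactly $p_\ell$ free slots of that sort whose contents include the core. A coarse pool must be a union of blocks. A family of pools is *laminar* if any two are disjoint, or one lies inside the other and has strictly greater type. Every free slot is a *singleton* pool of level $2r$, and adding it keeps a family laminar.

Suppose we are given sets of features $H_0\subseteq\dots\subseteq H_{2r-1}$ with $|H_\ell|\le q_\ell^5$, and put $H_{2r}=H_{2r-1}$. A type or pool with core $\tau$ and level $\ell$ *covers* an element $e$ of its sort if
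$$\tau\subseteq e\quad\text{and}\quad(e\setminus\tau)\cap H_\ell=\emptyset .$$
One collection of types or pools *dominates* another if it covers every element that the other covers, and does so with a coarse member whenever the other does.

The next lemma reclaims slots without changing the placement.

**Lemma 5 (Compression).** *Let $\theta$ have level $\ell$. Let $\mathcal G$ be a laminar family whose types are at least $\theta$, and let $Q$ be the union of its pools.*

1. *If $\ell<2r$, there is a laminar family $\mathcal G'$ on at most $\Delta_\ell$ slots of $Q$, with types greater than $\theta$, such that $\mathcal G'$ and $\theta$ together dominate $\mathcal G$.*
2. *If $\theta$ is fine or $Q$ is a union of blocks, then $\mathcal G$ is dominated by a laminar family on at most $p_\ell$ slots of $Q$, with types at least $\theta$.*

*Proof.* We use downward induction on $\ell$. If $\ell=2r$, all slots of $Q$ hold the same element, so $|Q|\le1$. Now let $\ell<2r$, and let $\tau$ be the core of $\theta$.

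For claim 1, discard every pool whose core has no feature in $H_\ell\setminus\tau$, unless the pool is coarse and $\theta$ is fine. As the sets $H_j$ increase, $\theta$ dominates the discarded pools. Assign each maximal remaining pool, together with the remaining pools inside it, to a class:

- If its core has a feature $b\in H_\ell\setminus\tau$, choose one and use the class $(\tau\cup\{b\},\text{fine})$.
- Otherwise the pool is coarse and $\theta$ is fine. Use the class $(\tau,\text{coarse})$.

The last class occupies a union of blocks, so claim 2 applies inductively to every class. The classes occupy disjoint sets of slots. After compression they use at most $(q_\ell^5+1)p_{\ell+1}\le\Delta_\ell$ slots.

For claim 2, keep $\mathcal G$ if $|Q|\le p_\ell$. Otherwise take $\mathcal G'$ from claim 1, and choose $p_\ell$ slots of $Q$ that include all slots of $\mathcal G'$. If $\theta$ is coarse, choose whole blocks, which is possible since $q\Delta_\ell\le p_\ell$. The chosen slots form a pool of type $\theta$, which we add to $\mathcal G'$. ∎

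### 3.4 Restoring the Invariant

A placement with a laminar family of pools is *$\lambda$-safe* for a clause $A$ of $\Pi$ if it falsifies $A$ and every absent element $e$ has a *home*. A home is a pool of $e$'s sort, with some core $\tau\subseteq e$ and level $\ell$, such that
$$\mathrm{wt}(b)<\lambda\Delta_\ell\quad\text{for all }b\in e\setminus\tau .$$
We also require that all but finitely many absent elements have coarse homes. A home has level below $2r$, since $e$ is absent.

**Lemma 6 (Restoration).** *If some placement and family are $2$-safe for $A$, then some placement and family are $1$-safe for $A$.*

*Proof.* Let $\mathcal F$ be the given family, and let $\mathrm{wt}_0$ be the given weights. Fix a home for each absent element, coarse where possible. We plan the changes in order of increasing level, and carry them out in order of decreasing level.

**Planning.** A *task* is a pair $(\theta,X)$ of a type and a set of absent elements that include its core. Each pool $P\in\mathcal F$ of level below $2r$ gives a *root task*, consisting of its type and the elements whose home is $P$. For $\ell=0,\dots,2r$ in turn we do the following, omitting steps 2 and 3 when $\ell=2r$.

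1. For each non-root task $(\theta,X)$ of level $\ell$, choose a *sample* of $\min(|X|,p_\ell)$ elements of $X$. Each sample element puts a *charge* of $q_{\ell-1}^3$ on each of its values.
2. Let $H_\ell$ consist of the features $(a,v)$ for which $\mathrm{wt}_0(v)$, plus all charges on $v$ so far, is at least $\Delta_\ell/2$.
3. For each task $(\theta,X)$ of level $\ell$ and core $\tau$, take the members of $X$ with a feature in $H_\ell\setminus\tau$. Divide them into disjoint sets $X_b$, for $b\in H_\ell\setminus\tau$, so that all members of $X_b$ have $b$. Each nonempty $X_b$ gives a *child* task with core $\tau\cup\{b\}$. The child has the same kind as its parent, unless its core has $r$ features.

Children have higher levels than their parents, so this is well defined. The sets $H_\ell$ increase with $\ell$.

We claim that for $\ell<2r$ there are at most $q_\ell^2$ tasks of level at most $\ell$, and that $|H_\ell|\le q_\ell^5$. Given this up to $\ell$, there are at most $q_\ell^7\le q_{\ell+1}$ non-root tasks of level at most $\ell+1$. The charges made at level $\ell+1$ therefore total at most
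$$q_\ell^7\cdot p_{\ell+1}\cdot r\cdot q_\ell^3=ru/q_\ell^{10}.\tag{5}$$
Pools of equal level are disjoint, so there are $O(q_j)$ root tasks of level at most $j$. This gives the bound on tasks, both at level $0$ and at level $\ell+1$. Weights and charges so far total $O(\sqrt q\,u)$, so at each of these levels $j$ we have $|H_j|=O(\sqrt q\,q_j^4)\le q_j^5$. The claim follows by induction. From (5) we also get:
$$\text{the charges made at levels above }\ell\text{ total less than }\Delta_\ell/2.\tag{6}$$

**Packing.** Working from children to parents, we give each non-root task $(\theta,X)$ of level $\ell$ a *packet*. This is a sequence of distinct members of $X$, with some intervals marked by types.

- If the sample is all of $X$, the packet is *short* and simply lists $X$. This always happens at level $2r$.
- Otherwise the packet is *long*. It consists of the task's body, defined next, padded to length $p_\ell$ with further elements of the sample. The whole packet is marked with $\theta$.

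The *body* of a task of level $\ell<2r$ is the concatenation of its children's packets, with the long ones first. Its length is at most $q_\ell^5p_{\ell+1}\le\Delta_\ell$.

By induction, the body of a root task $(\theta,X)$ of level $\ell$ has three properties.

- Its marked intervals are nested or disjoint, and have the same kind as $\theta$. Their offsets and lengths are divisible by $q$.
- Each member of $X$ is covered by $\theta$, or is covered by a mark, or occurs in the body.
- Each element of the body has made a charge of at least $q_\ell^3$ at a level above $\ell$.

**Writing.** Add all singleton pools to the family, so that the contents of all free slots are covered. Process the pools belonging to root tasks in order of decreasing level. Processing a pool changes the family only strictly inside it, so each of these pools still exists when its turn comes.

Let $P$ be the current pool, of level $\ell$ and core $\tau$. Apply Lemma 5(1) to the pools strictly inside $P$. They now occupy at most $\Delta_\ell$ slots, and the new family dominates the old one.

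If $P$ is coarse, cut the body of its task into consecutive *chunks* of $q$ elements, the last possibly shorter. Call the blocks of $P$ *targets*. If $P$ is fine, chunks are single elements and targets are single slots of $P$. In either case there are at least $p_\ell/q$ targets. We write each chunk in turn into a target that

1. avoids the inner pools and the targets already used for $P$;
2. has no slot of degree above $q_\ell^3$;
3. does not contain both slots of a live positive literal of $A$;
4. consists of slots that currently accept every element of the chunk.

Conditions 3 and 4 keep $A$ false. No frozen slot changes, and each live positive literal sees at most one changed slot.

To see that such a target exists, note that every element written so far came from a root task of level at least $\ell$. By condition 2 and Lemma 4, the weight it added is bounded by a charge it made at a level above $\ell$. By (6) and $2$-safety, the features of the chunk outside $\tau$ thus have weight below $3\Delta_\ell$. The four conditions exclude at most
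$$2\Delta_\ell+4\sqrt q\,u/q_\ell^3+q^2+q(\sqrt q+3r\Delta_\ell)$$
targets. By (4), this is $o(p_\ell/q)$.

Once the body is written, add its marked intervals and its singletons to the family. Marked intervals in a coarse pool occupy whole blocks, so these are indeed pools. The overwritten slots previously lay only in $P$ and in pools containing $P$. Those pools remain valid, because the new contents include $\tau$. The family is still laminar, and now covers every member of $P$'s task.

**Safety.** At the end, every element not used by $\rho$ is covered. It is covered by a coarse pool unless it was initially present, had a fine home, or occurs in a body. These exceptions are finite in number. The final weight of a value is at most its initial weight plus its charges. By the definition of $H_\ell$ and by (6), every feature outside $H_\ell$ has final weight below $\Delta_\ell$. The covering pools are therefore homes witnessing $1$-safety. ∎

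### 3.5 The Lower Bound

**Theorem 1 (Slot Lower Bound).** *Let $\varepsilon=20^{-2r}/4$, and let $n$ be sufficiently large in terms of $r$ and $s$. In a slot system with parameters $r,s,n$, every resolution refutation from repairable clauses has size greater than $2^{n^\varepsilon}$.*

*Proof.* Since $n^\varepsilon\le q^{1/3}$, a counterexample would be a refutation $\Pi$ as above. For the empty clause all weights are zero. So any placement extending $\rho$ is $1$-safe for it, using one coarse pool with empty core per sort.

Suppose we are $1$-safe for a derived clause. The placement falsifies a premise that has at most one literal outside this clause. Passing to that premise raises each weight by at most $1\le\Delta_\ell$, so we are $2$-safe for it. Lemma 6 restores $1$-safety. Continuing in this way, we become $1$-safe for an initial clause $A$.

Use the slot colouring of $A$. Give each absent element with a coarse home the main colour of its sort. Give every other absent element a most frequent colour of its home. This colouring is allowed by Definition 2, which provides one or two absent elements and a slot $i$. Each of these elements has at least $p_\ell/q$ slots of its own colour in its home, where $\ell$ is the level of that home. For coarse homes this follows from Lemma 3, and for fine homes from $r\le q$.

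By Lemma 4 and (4), the first element is accepted by such a slot that differs from $i$ and has degree at most $q_\ell^3$. Write it there. Weights rise by at most $q_{2r-1}^3$, which by (4) is at most every threshold $\Delta_j$ with $j<2r$. The second element, if there is one, is therefore accepted by a further slot of its own colour, other than $i$. After both are written, $A$ is still false. This contradicts repairability. ∎

## 4 Classifying Matrix Encodings

In this section $r=w+1$, and $\varepsilon$ is as in Theorem 1.

**Theorem 2 (Hardness from Pseudo-Proofs).** *Let $n$ be sufficiently large in terms of $w$ and $s$. Suppose $M$ is a pseudo-proof and $\mu(C)\ge\min(n,|M_C|)$ for every input clause $C$. Then every resolution refutation of $\mathcal E(\mu)$ has size greater than $2^{n^\varepsilon}$.*

*Proof.* Select exactly the first $\min(n,|M_C|)$ slots of each $C$. This satisfies (1) and (2). Set all connection variables of unselected slots to false. If $|M_C|\le n$, write the copies in $M_C$ permanently into the selected slots of $C$, and make their values constants.

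Each remaining input clause $C$ becomes a sort with $n$ slots. Its elements are the copies in $M_C$, each represented by the values of its literals and padded to length $r$ with a value private to that copy. If no sort remains, $M$ itself satisfies $\mathcal E(\mu)$ and there is nothing to prove. Otherwise we have a slot system, and every connection variable is now a truth value or one of its equations.

Every placement describes a finite part of $M$, which is legal. Theory lemmas therefore hold under all placements.

Consider an instance of (3). If $U$ meets an unselected slot, the instance is true. Otherwise colour each slot with the choice that $U$ makes there, using at most $w+1$ colours. Take a falsifying placement and a colouring of the absent elements as in Definition 2. Read the colour of an absent copy as its choice, and let every other copy make the choice of its slot. This defines a nonempty almost uniform partial path through $M$.

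That path is not an autarky, as witnessed by a connection between two copies. If both copies occupied slots, the instance would be true. So one or both are absent. Writing the absent ones into slots of their own colour, without overwriting the other, makes the instance true. Hence the instance is repairable, and Theorem 1 applies. ∎

Write $\mathcal E(n)$ for the encoding with $n$ slots per input clause.

**Theorem 3 (Complexity Gap).** *Let $N$ be satisfiable.*

1. *If $N$ has no pseudo-proof, then $\mathcal E(n)$ has tree-like resolution refutations of size polynomial in $n$.*
2. *If $N$ has a pseudo-proof, necessarily infinite, then for all large $n$ every resolution refutation of $\mathcal E(n)$ has size greater than $2^{n^\varepsilon}$.*

*Proof.* Claim 2 follows from Lemma 1 and Theorem 2. For claim 1 we use compactness, as in the easy direction of Riis's theorem.

Matrices are structures over a finite relational signature, which records the input clause of each copy and the equalities between values. Legality is expressed by a set of universal sentences. A *rule* of arity $k\ge1$ specifies a default choice for each input clause, and exceptional choices for $k$ distinct copies of specified input clauses. The first exceptional choice must be a literal. Applying rules to tuples of copies gives exactly the nonempty almost uniform partial paths. The statement that two copies witness that such a path is not an autarky is quantifier-free.

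Call a finite legal matrix *$D$-good* if it has subsets $B_0\subseteq\dots\subseteq B_D$ such that:

- $B_0$ contains a copy of a start clause;
- for $i<D$, every rule of arity at most $D$, applied to copies in $B_i$, has witnesses in $B_{i+1}$.

Suppose $D$-good matrices exist for all $D$. By compactness, with unary predicates for the $B_i$, some legal matrix has an infinite chain with these properties for all arities. The union of that chain is a pseudo-proof. We may therefore fix $D$ such that no matrix is $D$-good.

Build a decision tree as follows. Query the selectors in order, stopping as soon as (2) is violated. This takes polynomially many nodes. Unless (1) is false, let $B_0$ consist of a selected start slot.

Given $B_i$, apply each rule of arity at most $D$ to each suitable tuple from $B_i$. This gives a partial path through the selected slots. Query the connection variables in its instance of (3) until one is true. If none is, the instance is falsified. If the true variable mentions an unselected slot, a theory lemma is falsified. Otherwise record its two slots. Let $B_{i+1}$ consist of $B_i$ and the recorded slots.

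Reaching $B_D$ takes a number of such searches that is independent of $n$, and each has $O(n^2)$ outcomes. No legal matrix on $B_D$ has all the connections found, since it would be $D$-good. The clause that negates these connections and the selectors of $B_D$ is therefore a falsified theory lemma. ∎

In Example 1, adding the unit clause $F$ thus moves the input from the polynomial case to the hard case. Claim 1 asserts only that short refutations exist. A particular lazy solver need not generate the constraints they use.

On theorems, a minimal proof plays the part of the infinite matrix. For core-guided search, the *core* of a refutation includes every input clause $C$ such that some instance of (1) or (3) used in the refutation would gain a literal if $\mu(C)$ grew. This is what the capacity assumptions of [10] record.

**Corollary 1 (Iterative Deepening).** *Let $N$ be unsatisfiable.*

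1. *Let $M$ be a smallest legal spanning matrix, with $m$ copies of some clause. If $m$ is large in terms of $w$, every resolution refutation of $\mathcal E_M$ at size $|M|-1$ has size greater than $2^{(m-1)^\varepsilon}$.*
2. *Suppose every legal spanning matrix has at least $m$ copies of some clause, where $m$ is large in terms of $w$ and $s$. Let core-guided search start with $\mu\le1$ and, after each failure, increment $\mu$ on the whole core. Then some round requires a resolution refutation of size greater than $2^{n^\varepsilon}$, where $n=\lfloor(m-2)/s\rfloor$.*

*Proof.* For claim 1, let $|M_C|=m$. The matrix $M$ is a pseudo-proof by Lemma 1. Repeat the proof of Theorem 2 with $C$ as the only sort and $n=m-1$, placing all other copies permanently. Exactly $|M|-1$ selectors are true. The cardinality constraint therefore holds, and its auxiliary variables can be fixed accordingly. Each open-path constraint becomes true or coincides with the restriction of (3). Only the at most $wm$ values occurring in $M_C$ are needed as constants, since comparisons with other values are always false. So Theorem 1 applies with $s=1$.

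For claim 2, the first $m-1$ rounds fail. At most $sn<m-1$ of them have a clause with $\mu(C)<n$ in the core. In any other failed round, the refutation remains valid when every multiplicity below $n$ is raised to $n$. Apply Theorem 2 to a minimal legal spanning matrix. ∎

The first bound does not depend on the number of input clauses or on the size of their terms.

## 5 Finding Finite Models

Let $\Phi$ be a finite clause set with equality, over constants, unary functions and unary predicates. Its MACE-style encoding $\Phi_m$ [5] describes models with domain $\{1,\dots,m\}$. The variables are $P(i)$, $f(i)=j$ and $c=j$. The clauses express functionality, totality, and all instances of the flattened clauses of $\Phi$. We add no symmetry-breaking constraints.

**Theorem 4 (Unary Gap).** *Suppose $\Phi$ has no finite model. If $\Phi$ is unsatisfiable, then $\Phi_m$ has tree-like resolution refutations of polynomial size. Otherwise there is $\delta>0$ such that, for all large $m$, every resolution refutation of $\Phi_m$ has size at least $2^{m^\delta}$.*

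*Proof.* The first claim is due to Riis [20]: a decision tree evaluates the finitely many terms in an unsatisfiable set of ground instances.

For the second, take an infinite model, with functions $f_1,\dots,f_k$. Represent each element $e$ by the tuple $(e,f_1(e),\dots,f_k(e))$. Sort the elements by the truth values of all atoms $P(e)$ and $f_a(e)=e$. Place the members of finite sorts permanently. Divide the remaining domain indices evenly among the infinite sorts, so that $n=\Omega(m)$. The constants of the slot system are the values in the permanent tuples and the interpretations of the constant symbols.

Every variable is now a truth value or an equation of the slot system. A placement describes the model restricted to $m$ of its elements, so it satisfies all clauses except possibly totality. If the totality clause for $f(i)$ is false, the required function value is absent. Writing it into any slot of its sort other than $i$ makes the clause true. Constant symbols are treated in the same way. All clauses are thus repairable, and Theorem 1 applies. ∎

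This criterion fails once one binary predicate is allowed. A strict order in which every element has a larger one exists only on infinite domains, yet the corresponding encodings have polynomial resolution refutations [23].

## 6 Ordering Clause Copies

An order on terms can be enforced inside the theory solver, or exposed to the SAT solver as variables. We consider each in turn.

### 6.1 Ordering as a Constraint

The substitution ordering of [10] compares the variable tuples of two copies of a clause lexicographically, using a precedence $\prec$ on symbols. It rejects a unifier under which an earlier slot is at least as large as a later one. This distinguishes slots, so Theorem 2 does not apply. However, checking it on the current most general unifier still leaves list traversal exponential. Let $N_m$ consist of
$$G:=\neg R(c_1\cdot(c_2\cdots(c_m\cdot\mathit{nil})))\qquad C:=R(x\cdot y)\vee\neg R(y)\qquad F:=R(\mathit{nil}),$$
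with start clause $G$ and $c_1\prec\dots\prec c_m$. Its smallest proof has $m+2$ copies.

**Theorem 5 (Ordered Lists).** *Suppose each theory lemma negates a set of selectors and connections that either has no unifier, or whose most general unifier violates the substitution ordering or produces a tautology or a copy contained in another. Then for $m\ge3$, every refutation of $\mathcal E_M$ for $N_m$ at size $m+1$, in any sound propositional proof system, uses at least $\binom{m-1}{\lfloor(m-1)/2\rfloor}$ theory lemmas.*

*Proof.* Select one slot each of $G$ and $F$, and $n=m-1$ slots of $C$. Let $T$ be a set of $\lfloor n/2\rfloor$ of the latter. Form a chain of connections that starts at $G$, passes through $T$ in increasing order, continues through the other slots of $C$, and ends at $F$. Make exactly these connections true. Every literal is connected and every path is closed. The refutation must therefore use a theory lemma that this assignment falsifies.

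Remove any one of the first $|T|$ connections. The rest have a most general unifier. In the part attached to $G$, it binds $x$ to $c_1,c_2,\dots$ in increasing slots. In the other part, the variables $x$ stay distinct and unbound, so those copies are incomparable with all others. No check fails. As failures persist under instantiation, no subset of these connections fails a check either.

The lemma must thus contain all of the first $|T|$ connections. Since it contains only connections of the chain, following them from $G$ recovers $T$. Different sets $T$ need different lemmas. ∎

### 6.2 Ordering as SAT Variables

*Example 2.* The input $\{G,C,F\}$ of Example 1 is hard by Theorem 3. Fix a total order on instances of $C$ in which those with $z=a$ come last, sorted by the size of $x$. Add variables $i\sqsubset j$ that compare the instances in two selected slots of $C$, together with all theory lemmas about them.

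Split on the polynomially many values of the selectors. Suppose $G$ is connected to a slot of $C$, and the negative literal of slot $i$ is connected to something. Then $i$ is not maximal. Indeed, a maximal slot has $z=a$, so it cannot connect to $F$, and a connection to another slot of $C$ leads to a larger instance.

Each of these cases is a theory lemma. Resolving them with the connectedness constraints gives $\bigvee_{j\ne i}i\sqsubset j$ for every selected slot $i$. Together with transitivity and asymmetry, these clauses have a polynomial refutation [23]. So the extended encoding has polynomial resolution refutations.

The restriction to equations in Theorem 1 is therefore necessary.

## 7 Related Work

The encodings we analyse are due to Eisenhofer, Rawson and Kovács [10], who later implemented and evaluated them [11]. ChewTPTP [9] is an earlier SAT encoding of connection tableaux. Autarkies, and clause sets without them, are studied by Kullmann [16].

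The closest results are the gap theorems of Riis [20] for tree-like resolution, and of Dantchev and Riis [8] for general resolution on relativised principles. Both allow arbitrary signatures. Theorem 4 removes both restrictions for clause sets over unary symbols. Krajíček [15] studies which proof systems admit criteria in terms of infinite structures, and Dantchev and Martin [7] show that relativisation can make resolution exponentially harder. Recent work of Riis [21] reviews these gaps and treats algebraic proof systems.

Lower bounds for statements that a short *propositional* refutation exists are due to Atserias and Müller [1] and Garlík [12]. Garlík's bound, like Corollary 1, holds for every unsatisfiable input. Corollary 1(1) resembles the pigeonhole principle [14], as only one copy is missing. Theorem 1 allows any excess of elements over slots, as Raz's bound for the weak pigeonhole principle does [18]. Our variables, however, compare the contents of two slots, and arbitrarily many elements may share a value.

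The greedy restriction in Lemma 2 follows [3,6], and the walk in Theorem 1 is an adversary argument in the sense of Pudlák [17]. Replacing many pools by their common core recalls Razborov's plucking of sunflowers [19]. Counting theory lemmas by critical assignments, as in Theorem 5, is a known method for DPLL(T); see Hadarean, Horn and King [13].

## 8 Conclusion

Without substitution ordering or splitting, the matrix encodings of a satisfiable input are either polynomial for tree-like resolution or stretched-exponential for general resolution. On theorems of bounded width, deepening on matrix size is stretched-exponential in the multiplicity. Our exponent is very small, and we have not tried to optimise it. Example 2 suggests that matrix provers could gain from letting the SAT solver learn about term comparisons. A classification for encodings with such comparisons, or with splitting, remains open.
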